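# The height of the test graph and the error of a density estimate

Claude

*Autonomous unpublished manuscript*

## Summary

The test graph of a kernel density estimate is the graph of its second derivative. We ask how likely its scaled height is to exceed the uniform error of the estimate, bias included. If the test graph is drawn with a particular multiple of the window width, this probability tends to a constant depending only on the kernel. The result holds in every dimension, on a rectangle where the density is positive, for densities with Hölder continuous second derivatives and for a range of nonrandom widths containing the usual optimal ones. For the normal kernel on the line the constant is 0·758, and it is approached at a polynomial rate. Weaker smoothness conditions are also considered. The applications are confidence bands about the uncorrected estimate which need no resampling, and an automatic reading of the test graph for choosing the window.

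*Some key words:* Confidence band; Density estimation; Gaussian field; Kernel; Test graph; Uniform error.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$, the estimate of Rosenblatt (1956) with kernel $K$ and window width $h$ is

$$f_n(x)=f_{n,h}(x)=(nh)^{-1}\sum_{i=1}^n K\{(x-X_i)/h\}.$$

Silverman (1978) proposed judging $h$ from the graph of $f_n''$, which he called the test graph. He showed that, if $h$ equates the largest bias with the largest random error, the noise in the test graph has asymptotic height $k\sup|f''|$, where

$$k=\tfrac12|\mu|\,\|K''\|/\|K\|,\qquad \mu=\int x^2K(x)\,dx,$$

and $\|\cdot\|$ is the $L^2$ norm. The test graph can be seen and the error curve $f_n-f$ cannot. It is natural to put them on the same scale and ask which is the taller. The distribution of each height depends on $f$ in a complicated way, but we shall find that the answer to this question does not.

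The limit law of the uniform error, when bias is negligible, is due to Bickel & Rosenblatt (1973). It is approached only logarithmically (Hall, 1991). Konakov & Piterbarg (1984) obtained polynomial accuracy by using approximating laws which vary with $n$, and we borrow that idea. Chernozhukov, Chetverikov & Kato (2014) obtained bands with polynomial coverage error by undersmoothing and resampling. At the optimal width one may resample from an oversmoothed pilot estimate, as Härdle & Marron (1991) did in regression, or let the coverage tend to one (Mokkadem & Pelletier, 2006).

Two lines of work are closer. Calonico, Cattaneo & Farrell (2018) subtract a scaled test graph from $f_n$ and allow for its noise; Cheng & Chen (2019) bootstrap this corrected estimate to obtain bands. Devroye (1989) uses the norm of a second kernel statistic in place of the norm of the error when choosing $h$; see Jones (1998) for versions based on squared error. Here the estimate is not corrected, no quantile is estimated, and the two heights are compared on the scale of their random fluctuations. We know of no earlier result of this kind.

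The univariate result is described first. The general statements and their applications follow, and the proofs occupy the last two sections.

## 2. Description of the result: the univariate case

For any $a>0$, the curve $\frac12\mu h^2f''_{n,ah}$ has, to first order, the same mean as $f_n-f$. Its variance is asymptotically $k^2a^{-5}$ times as large. The variances therefore agree when $a$ equals $c=k^{2/5}$.

Call a nonzero function $L$ *regular* if it is even and Lipschitz, and $|L(x)|+|\nabla L(x)|\le Ce^{-|x|/C}$ almost everywhere for some $C$.

**Theorem 1.** *Let $K$ be twice continuously differentiable, with $K$ and $K''$ regular, $\int K=1$ and $\mu\ne0$. Let $f$ be positive on a compact interval $I$, and let $f,f',f''$ be bounded, with $f''$ Hölder continuous of exponent $\alpha\in(0,1]$. Suppose that $n^{-1+\varepsilon}\le h\le n^{-\varepsilon-1/(5+2\alpha)}$ for some $\varepsilon>0$. Then*

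$$\operatorname{pr}\Big(\sup_I|f_n-f|\le\tfrac12|\mu|h^2\sup_I|f''_{n,ch}|\Big)\to\frac{\rho}{1+\rho},\qquad \rho=\frac{\|K'''\|\,\|K\|}{c\,\|K''\|\,\|K'\|}.$$

*For the normal kernel the difference from the limit is $O(n^{-\eta})$ for some $\eta>0$.*

Widths of order $n^{-1/5}$ and $(n^{-1}\log n)^{1/5}$ are covered for every $\alpha$. Nothing is assumed about where $f$ and $|f''|$ attain their maxima, or how flat those maxima are.

For the normal kernel, $c=0{\cdot}715$ and the limit is $0{\cdot}758$. For the piecewise quartic kernel of Silverman (1978), $\mu=7/15$, and the squared norms of $K,K',K'',K'''$ are $997/2520$, $13/35$, $6/5$ and $12$. This gives $c=0{\cdot}698$ and the limit $0{\cdot}824$.

Informally, the two curves have the same mean and variance, but the test graph oscillates $\rho$ times as fast. It therefore crosses every high level $\rho$ times as often. The unknown density enters both crossing rates through the same factor, which cancels.

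## 3. The multivariate case

Let the observations lie in $R^d$. For a function $L$ put

$$S_L(x)=(nh^d)^{-1}\sum_i L\{(x-X_i)/h\},\qquad \lambda(L)=\|L\|^{-d}\Big\{\det\int\nabla L\,\nabla L^{\mathrm T}\Big\}^{1/2}.$$

Thus $f_n=S_K$. The test graph will be $S_T$, for a second kernel $T$. Fix a compact rectangle $I$, with nonempty interior and sides parallel to the axes, and constants $C_0$ and $\varepsilon>0$. Fix also a nondecreasing function $\omega$ with $\omega(0+)=0$ and $\omega(t)\ge\min(t,1)$. The conditions used are these:

(a) $K$ is regular, $\int K=1$, and $\int xx^{\mathrm T}K(x)\,dx$ is $\mu\neq0$ times the identity matrix;

(b) $T$ is regular, $\int T=0$, and $T$ has the same second moments as $K$;

(c) $\|T\|=\|K\|$;

(d) $f$ and its first and second derivatives are bounded by $C_0$, the second derivatives have modulus of continuity at most $\omega$, and $f\ge1/C_0$ on $I$;

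(e) $h$ is nonrandom, $n^{-1/d+\varepsilon}\le h\le n^{-\varepsilon}$, and $\vartheta_n=(nh^{d+4}\log n)^{1/2}\,\omega(h^{1-\varepsilon})\to0$.

Write $\mathcal F$ for the class of densities satisfying (d). Call a kernel *smooth* if it is infinitely differentiable and all its derivatives are square integrable. The error and the height are

$$D=\sup_I|f_n-f|/v,\qquad H=\sup_I|S_T|/v.$$

The weight $v$ is either a fixed positive Lipschitz function on $I$, such as $v=1$, or $v=|f_n|^{1/2}$.

**Theorem 2.** *Under (a)–(e), uniformly over $\mathcal F$,*

$$\operatorname{pr}(D\le H)\to\rho/(1+\rho),\qquad\rho=\lambda(T)/\lambda(K).$$

*If $K$ and $T$ are smooth and $\vartheta_n=O(n^{-\varepsilon})$, the difference from the limit is $O(n^{-\eta})$ for some $\eta>0$.*

To recover Silverman's test graph, suppose that $K$ is twice continuously differentiable with $\nabla^2K$ regular. Put

$$T_a(x)=\tfrac12\mu a^{-d-2}(\nabla^2K)(x/a),\qquad k=\tfrac12|\mu|\,\|\nabla^2K\|/\|K\|,\qquad c=k^{2/(d+4)}.$$

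Then $S_{T_a}=\frac12\mu h^2\nabla^2f_{n,ah}$. Integration by parts gives (b), and $\|T_a\|^2=k^2a^{-d-4}\|K\|^2$. Hence (c) holds exactly when $a=c$, and $\rho$ then equals

$$\rho_0=c^{-d}\lambda(\nabla^2K)/\lambda(K).$$

Theorem 1 is the case $d=1$, $\omega(t)=C\min(t,1)^\alpha$. For the normal kernel, $k^2=d(d+2)/16$ and $\rho_0=\{(d+4)/(dc^2)\}^{d/2}$. The limits in two and three dimensions are $0{\cdot}791$ and $0{\cdot}786$.

The next theorem shows that $c$ is a sharp threshold.

**Theorem 3.** *Assume (a), (d), (e) and $nh^{d+4}=O(\log n)$, with $K$ twice continuously differentiable and $\nabla^2K$ regular. Let $T=T_{a_n}$, where the $a_n$ lie in a compact subset of $(0,\infty)$ and*

$$y_n=d\log(1/h)\,(1-a_n^{d+4}/k^2)\to y\in[-\infty,\infty].$$

*Then, uniformly over $\mathcal F$, $\operatorname{pr}(D\le H)\to\rho_0e^y/(1+\rho_0e^y)$. In particular the limit is one for fixed $a<c$ and zero for fixed $a>c$.*

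Some smoothness beyond uniform continuity of the second derivatives is needed for a uniform result.

**Theorem 4.** *Let $d=1$, $I=[0,1]$, $v=1$ and $h=(n^{-1}\log n)^{1/5}$, and assume (a)–(c). Take $\omega(t)=C_0\{\log(e+1/t)\}^{-\alpha}$, with $C_0$ sufficiently large. If $\alpha>1$, then $\operatorname{pr}(D\le H)\to\rho/(1+\rho)$ uniformly over $\mathcal F$. If $0<\alpha<1$, then $\inf_{\mathcal F}\operatorname{pr}(D\le H)\to0$.*

The case $\alpha=1$ is not decided here.

## 4. Some applications

The event $D\le H$ says that the band $f_n\pm Hv$ contains $f$ throughout $I$. Under the conditions of Theorem 3, any asymptotic level $p\in(0,1)$ is obtained from a single test graph by choosing $e^y=p/\{(1-p)\rho_0\}$. Polynomial accuracy can be retained by averaging two test graphs.

**Corollary 1.** *Let $K$ be as in Theorem 3, and let $\rho_0/(1+\rho_0)\le p<1$. There is a weighted mean $T$ of two kernels $T_a$, depending only on $K$ and $p$, such that under (d) and (e) the coverage of $f_n\pm Hv$ tends to $p$ uniformly over $\mathcal F$. The coverage error is $O(n^{-\eta})$ if $K$ is smooth and $\vartheta_n=O(n^{-\varepsilon})$.*

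*Proof.* Fix $b>c$. For $0<a\le c$ consider $T=(1-\theta)T_b+\theta T_a$, which satisfies (b). The convex quadratic $\|T\|^2-\|K\|^2$ is negative at $\theta=0$ and nonnegative at $\theta=1$. It thus has a single root $\theta(a)$ in $(0,1]$, continuous in $a$, with $\theta(c)=1$.

At this root $\theta\|T_a\|\ge\|K\|-\|T_b\|>0$. The derivative of $T$ in any unit direction therefore has norm at least $(Ca)^{-1}-C$, so that $\lambda(T)\to\infty$ as $a\to0$. Hence $\rho$ takes every value in $[\rho_0,\infty)$, and Theorem 2 applies. ∎

The height also gives an objective way to choose the window.

**Corollary 2.** *Assume (a)–(d), with $v$ fixed. Let $\mathcal H_n$ be a set of at most $(\log n)^C$ widths, over which (e) holds uniformly. Then $\max_{\mathcal H_n}|H(h)/D(h)-1|\to0$ in probability, uniformly over $\mathcal F$. Consequently, if $\hat h$ minimizes $H$ over $\mathcal H_n$, then $D(\hat h)/\min_{\mathcal H_n}D(h)\to1$ in probability.*

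In one dimension the rule is to minimize $h^2\sup_I|f''_{n,ch}|$. The corollary, proved in §6, also shows that shrinking the band of Corollary 1 by a fixed factor sends its coverage to zero, when $v$ is fixed.

These results are asymptotic, and no attempt is made to optimize $\eta$. High levels in Corollary 1 call for one narrow window, and hence for large samples. The coverage statements extend by conditioning to a width chosen from independent data and satisfying (e). They are not asserted for $\hat h$.

## 5. The theoretical background

In this section (a), (b), (d) and (e) are assumed, but not (c). Let $K_0=K$, and let $K_1$ be either $T$ or the kernel $T_{a_n}$ of Theorem 3. Put

$$N=nh^d,\qquad R=(\log n)^2,\qquad \tau_j=\|K_j\|/\|K\|.$$

The letters $C$ and $\eta$ denote large and small positive constants, not depending on $n$, $f$ or $a_n$, whose values may change. An event has *overwhelming* probability if the probability of its complement decays faster than every power of $1/n$.

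For a white noise $W$ on $R^d$, define the stationary unit-variance fields

$$Z_j(z)=\|K_j\|^{-1}\int K_j(z-y)\,W(dy).$$

Their increments have standard deviation at most $C|z-z'|$. By Dudley's entropy bound they are continuous, with bounded expected suprema over unit cubes.

We use Borell's inequality in the following form. The supremum of a bounded Gaussian field with variances at most $\sigma^2$ differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2)}$. For both results see Adler & Taylor (2007).

The first lemma is a crude strong approximation; sharper ones are given by Rio (1994). Its proof does not involve $\omega$.

**Lemma 1.** *The sample and $W$ can be constructed together so that, with overwhelming probability, for $j=0,1$,*

$$\sup_{x\in I}\big|N^{1/2}\|K\|^{-1}\{S_{K_j}(x)-ES_{K_j}(x)\}-\tau_jf(x)^{1/2}Z_j(x/h)\big|\le n^{-\eta}.$$

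*Proof.* Write $L=K_j$ and $z=x/h$, so that $NS_L(x)=\sum L(z-X_i/h)$. We first fix $z$; each bound holds with overwhelming probability.

Replace $n$ by an independent Poisson variable $n'$ of mean $n$. Then $|n'-n|\le Rn^{1/2}$, and each summand is bounded and has first two absolute moments $O(h^d)$. By Bernstein's inequality the sum changes by $O\{R(1+n^{1/2}h^d)\}$. The points $X_i/h$ now form a Poisson process $\Pi$ of intensity $Nf(hy)$.

Divide $R^d$ into cubes $Q$ of side $r=N^{-1/(2d+2)}$, and retain those within distance $R$ of $I/h$. Their counts are independent Poisson variables with means $m_Q$ of exact order $Nr^d$. The quantile coupling (Komlós, Major & Tusnády, 1975) provides independent standard normal variables $\xi_Q$ such that

$$|\Pi(Q)-m_Q-m_Q^{1/2}\xi_Q|\le C(1+\xi_Q^2)\quad\text{whenever }|\xi_Q|\le m_Q^{1/2}/C.$$

Construct $W$ so that $W(Q)=r^{d/2}\xi_Q$.

Let $L_z(y)$ equal $L(z-y_Q)$ on a retained cube with centre $y_Q$, and zero elsewhere. Its difference from $L(z-y)$ is $O(r)$ in both the uniform and the $L^2$ norms. Substituting $L_z$ in the integral with respect to $\Pi-E\Pi$ therefore costs $O\{R(1+rN^{1/2})\}$, by Bernstein's inequality. Replacing the centred counts by $m_Q^{1/2}\xi_Q$ costs $O(Rr^{-d})$.

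What remains is $N^{1/2}\int L_z\bar f^{1/2}\,dW$, where $\bar f$ is the mean of $f(h\,\cdot)$ on each cube. This differs from $N^{1/2}f(x)^{1/2}\|L\|Z_j(z)$ by a centred normal variable with standard deviation $O\{N^{1/2}(r+h)\}$. After division by $N^{1/2}$, the total error is $O\{R(r+h^{1/2})\}$.

The bounds hold simultaneously for $z$ in a grid of mesh $n^{-2}$. Between grid points the empirical term changes by $O(n^{-1})$, since $L$ is Lipschitz. The Gaussian term does likewise, by the inequalities of Dudley and Borell. ∎

Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$ for the standard normal density, and put

$$\Psi(w)=(2\pi)^{-(d+1)/2}\,\mathrm{He}_{d-1}(w)\,e^{-w^2/2}.$$

Two published results are needed. They concern a continuous, centred, stationary Gaussian field $Z$ on a fixed rectangle $Q$ with sides $q_1,\dots,q_d$. Suppose that its covariance is $1-\frac12z^{\mathrm T}Vz+o(|z|^2)$ near zero, with $V$ positive definite, and is less than one for $z\neq0$. Then, as $w\to\infty$ (Piterbarg, 1996, Theorem 7.1),

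$$\operatorname{pr}(\sup_QZ>w)\sim(\det V)^{1/2}|Q|\Psi(w).\tag{1}$$

Suppose in addition that $Z$ has infinitely differentiable paths, and that $Z$ and its distinct derivatives at a point are jointly nondegenerate. Then, for some $\kappa>0$,

$$\operatorname{pr}(\sup_QZ>w)=\sum_{J\subset\{1,\dots,d\}}\psi_J(w)\prod_{i\in J}q_i+O(e^{-(1/2+\kappa)w^2}).\tag{2}$$

Here the $\psi_J$ do not depend on $Q$, and the coefficient for the full set is $(\det V)^{1/2}\Psi(w)$. The sum is the expected Euler characteristic of the excursion set (Adler & Taylor, 2007, Theorem 11.7.2). For the error bound see Taylor, Takemura & Adler (2005, Theorem 4.3) and Azaïs & Wschebor (2008, §5).

Formula (1) applies to $Z_j$, with $(\det V)^{1/2}=\lambda(K_j)$. So does (2) when $K_j$ is smooth, nondegeneracy holding because the spectral density is positive on an open set. We need a version for growing rectangles.

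**Lemma 2.** *There are $\kappa>0$ and a function $e(w)\to0$ such that, for large $w$ and $\ell$ and every rectangle $B$ with sides between $\ell/C$ and $C\ell$,*

$$\operatorname{pr}(\sup_BZ_j>w)=\lambda(K_j)|B|\Psi(w)\big[1+O\{e(w)+\ell^{-1}+\ell^{2d}e^{-\kappa w^2}\}\big].\tag{3}$$

*For smooth kernels one may take $e=0$. If $Z$ and $Z'$ are two different fields among $\pm Z_0,\pm Z_1$, then*

$$\operatorname{pr}(\sup_BZ>w,\ \sup_BZ'>w)\le C\ell^{2d}e^{-(1/2+\kappa)w^2}.\tag{4}$$

*Proof.* The correlation of $Z(z)$ and $Z'(z')$ is bounded above by a constant less than one. Indeed it is continuous in $z-z'$ and vanishes at infinity. Equality in the Cauchy–Schwarz inequality is impossible, because $\int K_0=1$, $\int K_1=0$, and a nonzero square integrable function is neither periodic nor antiperiodic. The same bound holds for $Z_j(z)$ and $Z_j(z')$ when $|z-z'|\ge1$. By continuity these bounds are uniform in $a_n$.

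Apply Borell's inequality to the sum of the two fields on a product of two unit cubes. Its variance is bounded away from four, so the probability that both exceed $w$ is $O(e^{-(1/2+\kappa)w^2})$. Summing over pairs of cubes proves (4).

For (3) we may assume that the kernel is fixed, since changing $a_n$ merely rescales the field. By comparison with inscribed and circumscribed rectangles we may also assume that $B$ has integer sides. Divide it into closed unit cells.

On a side $[0,m]$, give the intervals $[i-1,i+1]$, $1\le i\le m-1$, the sign $+1$, and the intervals $[i,i+1]$, $1\le i\le m-2$, the sign $-1$. Call a product of such intervals a brick, and give it the product of their signs. Let $\chi$ be the signed number of bricks on which $Z_j$ exceeds $w$.

For any nonempty set of mutually touching cells, the signed number of bricks containing the set is one. This number factorizes over coordinates, and in each coordinate it is $2-1$ or $1$. Suppose that the cells on which $Z_j$ exceeds $w$ all touch one another. Inclusion and exclusion over subsets of these cells then shows that $\chi$ is the indicator of $\{\sup_BZ_j>w\}$.

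Otherwise two cells at distance at least one are involved, and $|\chi|\le C\ell^d$. Therefore

$$|\operatorname{pr}(\sup_BZ_j>w)-E\chi|\le C\ell^{3d}e^{-(1/2+\kappa)w^2}.$$

Let $p_S(w)$ be the exceedance probability for a brick with sides one in the coordinates $S$ and two in the others. There are $|B|+O(\ell^{d-1})$ such bricks, and $p_S=O(\Psi)$ by (1). Hence

$$E\chi=|B|\sum_S(-1)^{|S|}p_S(w)+O\{\ell^{d-1}\Psi(w)\}.$$

By (1) the alternating sum is $\lambda(K_j)\Psi(w)\{1+o(1)\}$. In the smooth case it annihilates every term in the sum in (2) except the volume term. This proves (3). ∎

We now consider the standardized quantities

$$M_0=N^{1/2}D/\|K\|,\qquad M_1=N^{1/2}H/\|K\|.$$

If the weight is $|f_n|^{1/2}$, let $v$ stand for $f^{1/2}$ in the definitions that follow. Put

$$\beta(x)=\frac{N^{1/2}\mu h^2\nabla^2f(x)}{2\|K\|v(x)},\qquad s(x)=\frac{f(x)^{1/2}}{v(x)}.$$

The function $s$ is Lipschitz and bounded away from zero and infinity on $I$. By (d) and (e),

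$$|\beta(x)-\beta(x')|\le C\vartheta_n(\log n)^{-1/2}\qquad(|x-x'|\le h^{1-\varepsilon}).\tag{5}$$

Let $\ell=n^\nu$, where $0<\nu<\varepsilon^2/2$. Divide $I/h$ into congruent blocks $B$ with sides between $\ell$ and $2\ell$, and let $\beta_B,s_B$ be the values of $\beta,s$ at the centre of $hB$. Define

$$G_j=\max_B\sup_B|\beta_B+\tau_js_BZ_j|,\qquad w_{B\pm}(t)=(t\mp\beta_B)/s_B,$$

and $t_*=\max_B|\beta_B|+\gamma(\log n)^{1/2}$, where $\gamma>0$. For $t\ge t_*$ put

$$\Lambda_j(t)=\lambda(K_j)\sum_{B,\pm}|B|\,\Psi\{w_{B\pm}(t)/\tau_j\},\tag{6}$$

and for $t<t_*$ put $\Lambda_j(t)=\Lambda_j(t_*)$.

**Lemma 3.** *If $\gamma$ and then $\nu$ are chosen small enough, $\Lambda_j(t_*)\ge n^\eta$ and, uniformly in $t_0,t_1$ and $f$,*

$$\operatorname{pr}(M_0\le t_0,\ M_1\le t_1)=\exp\{-\Lambda_0(t_0)-\Lambda_1(t_1)\}+O(\delta_n),\tag{7}$$

*where $n^{-1}\le\delta_n\to0$. The same holds with $G_j$ in place of $M_j$. If the kernels are smooth and $\vartheta_n=O(n^{-\varepsilon})$, then $\delta_n=O(n^{-\eta})$.*

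*Proof.* We begin with the size of the terms in (6). The blocks within distance $h^{-\varepsilon}$ of one maximizing $|\beta_B|$ have total volume at least $C^{-1}n^{\varepsilon^2d}$. By (5), each of them has $w_{B\pm}(t_*)\le C\{1+\gamma(\log n)^{1/2}\}$ for one of the signs. Thus $\Lambda_j(t_*)\ge n^\eta$ for a small $\gamma$ which does not depend on $\nu$.

For $t\ge t_*$, every argument $w$ of $\Psi$ in (6) is at least $C^{-1}\gamma(\log n)^{1/2}$. Choose $\nu$ so small that $\ell^{2d}e^{-\kappa w^2}$ and $\ell^d\Psi(w)$ are $O(n^{-\eta})$ for all such $w$. Let $\delta$ be $n^{-\eta}$ plus the supremum of $|e(w)|$ over these $w$.

For large $w$, the ratio $-\Psi'(w)/\Psi(w)$ is of exact order $w$. The total volume of the blocks is $O(n)$, so terms with argument above $2(\log n)^{1/2}$ are negligible. It follows that, for $t>t_*$,

$$C^{-1}(\log n)^{1/2}\Lambda_j(t)\le-\Lambda_j'(t)\le C(\log n)^{1/2}\Lambda_j(t)+Cn^{-1/2}.\tag{8}$$

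Next we prove (7) for $G_0,G_1$. By monotonicity and the bound on $\Lambda_j(t_*)$ it suffices to take $t_0,t_1\ge t_*$. Let $\Lambda=\Lambda_0(t_0)+\Lambda_1(t_1)$, and let $\Lambda_B$ be the sum of its four terms belonging to $B$. Let $A_B$ be the event that $\sup_B|\beta_B+\tau_js_BZ_j|>t_j$ for some $j$. Define $A_B^-$ in the same way after removing from $B$ a border of width $R$.

Apply Bonferroni's inequalities, using (3) for each of the four events and (4), at the smaller of the two levels, for each pair. This gives

$$\operatorname{pr}(A_B)=\Lambda_B\{1+O(\delta)\},\qquad\operatorname{pr}(A_B^-)=\Lambda_B\{1+O(\delta)\},\qquad\Lambda_B=O(n^{-\eta}).$$

Since $A_B^-\subset A_B$, we also have $\operatorname{pr}(A_B\setminus A_B^-)=O(\delta\Lambda_B)$.

On the reduced block, restrict the integral defining $Z_j$ to $B$. The restricted fields are independent for different blocks. By the exponential decay of $K_j$ and its gradient, and the inequalities of Dudley and Borell, they are everywhere within $n^{-2}$ of the original fields with overwhelming probability. A change of $O(n^{-2})$ in $w$ alters $\Psi(w)$ by $O\{n^{-1}\Psi(w)+e^{-n}\}$. Bracketing the events $A_B^-$ by independent events therefore gives

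$$\operatorname{pr}(\text{no }A_B^-\text{ occurs})=\exp[-\Lambda\{1+O(\delta)\}]+O(n^{-1})=e^{-\Lambda}+O(\delta).$$

Restoring the borders lowers this probability by $O(\delta\Lambda)$, which is $O(\delta^{1/2})$ if $\Lambda\le\delta^{-1/2}$. For larger $\Lambda$ the probability is already $O(\delta)$. Thus (7) holds for the $G_j$, with error $O(\delta^{1/2})$.

Finally we pass to the $M_j$. Expand $f(x-hy)$ by Taylor's theorem, treating $|y|\le h^{-\varepsilon}$ and $|y|>h^{-\varepsilon}$ separately. By (a) and (b), both $ES_{K_0}-f$ and $ES_{K_1}$ equal

$$\tfrac12\mu h^2\nabla^2f+O\{h^2\omega(h^{1-\varepsilon})\}.$$

With overwhelming probability $\sup_{I/h}|Z_j|\le R$. Lemma 1 and (5) then give, with overwhelming probability,

$$|M_j-G_j|\le C\vartheta_n(\log n)^{-1/2}+n^{-\eta}.\tag{9}$$

Changing the weight from $f^{1/2}$ to $|f_n|^{1/2}$ alters $M_j$ by $O\{(N^{1/2}h^2+R)(h^2+RN^{-1/2})\}$. This is $O(n^{-\eta})$, because (e) implies $N^{1/2}h^3\to0$. So (9) holds for that weight also.

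By (8), $e^{-\Lambda_j}$ has Lipschitz constant $O\{(\log n)^{1/2}\}$. Hence (9) proves (7), with $\delta_n=\delta^{1/2}+\vartheta_n+n^{-\eta}$. ∎

## 6. Proofs of the main results

For an integer $m\le n$, define $z_1<\dots<z_{m-1}$ by $\Lambda_0(z_i)=\log(m/i)$. These points exist and exceed $t_*$, by Lemma 3 and (8). Put $z_0=-\infty$ and $z_m=\infty$. Then $\operatorname{pr}(M_0\le M_1)$ lies between

$$\sum_{i=1}^m\operatorname{pr}(z_{i-1}<M_0\le z_i,\ M_1>z_i)\quad\text{and}\quad\sum_{i=1}^m\operatorname{pr}(z_{i-1}<M_0\le z_i,\ M_1>z_{i-1}).$$

Evaluating each term by (7), we obtain

$$\operatorname{pr}(D\le H)=1-m^{-1}\sum_{i=1}^{m-1}e^{-\Lambda_1(z_i)}+O(m\delta_n+m^{-1}).\tag{10}$$

*Proof of Theorem 2.* Condition (c) gives $\tau_1=\tau_0=1$. By (6), $\Lambda_1=\rho\Lambda_0$ identically, whatever the density. Thus $e^{-\Lambda_1(z_i)}=(i/m)^\rho$, and the average in (10) is $(1+\rho)^{-1}+O(m^{-1})$. Take $m$ to be the integer part of $\delta_n^{-1/2}$. ∎

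*Proof of Theorem 3.* Fix $m$ and put $u^2=2d\log(1/h)$. By (10) it suffices to show that $\Lambda_1(z_i)/\Lambda_0(z_i)\to\rho_0e^y$ for each $i$, and then to let $m\to\infty$.

Since $1-\tau_1^{-2}=2y_n/u^2$, every level $w=w_{B\pm}(z_i)$ satisfies

$$\Psi(w/\tau_1)/\Psi(w)=\tau_1^{1-d}\exp(y_nw^2/u^2)\{1+o(1)\},$$

uniformly in the block. The ratios $w^2/u^2$ are bounded away from zero, so the cases $y=\pm\infty$ follow.

Let $y$ be finite, so that $\tau_1\to1$ and $\lambda(K_1)/\lambda(K)\to\rho_0$. Fix $\zeta\in(0,1)$. The terms with $w^2>(1+\zeta)u^2$ contribute $O\{h^{-d}u^{d-1}e^{-(1+\zeta/2)u^2/2}\}=o(1)$ to either sum.

Suppose that some term has $w^2<(1-\zeta)u^2$. As $nh^{d+4}=O(\log n)$, both $\beta$ and $z_i$ are $O(u)$. Over a distance $1/\log n$ in $I$, the function $\beta$ changes by $o(u)$ and $s$ by $o(1)$. Blocks of total volume at least $C^{-1}(h\log n)^{-d}$ therefore have a term with $w^2<(1-\zeta/2)u^2$. This makes $\Lambda_0(z_i)\ge C^{-1}h^{-d\zeta/2}(\log n)^{-d}$, which is impossible for large $n$.

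Only terms with $|w^2/u^2-1|\le\zeta$ therefore matter, and $\zeta$ is arbitrary. ∎

*Proof of Theorem 4.* If $\alpha>1$ then $\vartheta_n=O\{(\log n)^{1-\alpha}\}$, and Theorem 2 applies.

Let $\alpha<1$. By the Riemann–Lebesgue lemma there is $\xi>0$ at which the Fourier transforms of $K$ and $T$ both have modulus at most $\frac14$. Take a smooth compactly supported density $f_0$ equal to $\frac14$ on $[-1,2]$, and a smooth function $\phi$ supported in $[-1,2]$ and equal to one on $[-\frac12,\frac32]$. Put

$$f(x)=f_0(x)+(\log n)^{-\alpha}h^3\xi^{-1}\frac{d}{dx}\{\phi(x)\sin(\xi x/h)\}.$$

For large $n$ this is a density. The second derivative of the added term has modulus of continuity at most $C(\log n)^{-\alpha}\min(1,t/h)$, so $f\in\mathcal F$ if $C_0$ is large.

Write $A=(\log n)^{1/2-\alpha}/\|K\|$ and $u^2=2\log(1/h)$. Apart from exponentially small terms, the standardized mean of $S_T$ has modulus at most $A/4$ on $I$. That of $f_n-f$ is at least $3A/4$ wherever $\cos(\xi x/h)=-1$. By Lemma 1 the standardized random parts are $\frac12Z_j(x/h)+O(n^{-\eta})$.

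Covering $I/h$ by unit intervals and using (1), we find that

$$\operatorname{pr}\Big(\sup_{I/h}|Z_1|>u+A/4\Big)\le Ce^{-uA/4}\to0.$$

Now select at least $(ChR)^{-1}$ points $z$ of $I/h$ with $\cos\xi z=-1$, at mutual distances at least $3R$. Restricting the integrals as in Lemma 3 makes the values of $Z_0$ there independent, with negligible error. The expected number exceeding $u-A/4$ is at least

$$(CRu)^{-1}\exp(uA/4-A^2/32).$$

This tends to infinity, since $A=o(u)$ and $uA$ is of exact order $(\log n)^{1-\alpha}$. With probability tending to one, therefore,

$$M_0\ge\tfrac12u+\tfrac58A-o(A),\qquad M_1\le\tfrac12u+\tfrac38A+o(A),$$

and so $D>H$. ∎

*Proof of Corollary 2.* Fix $h\in\mathcal H_n$, and let $g_j$ be a median of $G_j$. Lemma 3 gives $\Lambda_j(g_j)\to\log2$, so that $g_j>t_*\ge\gamma(\log n)^{1/2}$. Since $\Lambda_1=\rho\Lambda_0$, the lower bound in (8) shows that $g_1-g_0\to0$.

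Borell's inequality and (9) now give, for each small $\zeta>0$ and all large $n$,

$$\operatorname{pr}(|H/D-1|>\zeta)\le Cn^{-\eta\zeta^2},$$

uniformly in $h$ and $f$. Summing over $\mathcal H_n$ proves the first assertion. The second follows because $H(\hat h)\le H(h)$ for every $h\in\mathcal H_n$. ∎
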